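\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A Short Proof of the Regret Bound for Contextual Bandits with Rewards Generated by a Linear Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the rewards of a bandit are outputs of an unknown linear Gaussian dynamical system, a learner can predict them from a window of recent contexts. Gornet, Hosseinzadeh, and Sinopoli bound the regret of an optimistic learner of this kind. This paper derives their rate from one Gaussian tail bound and the Cauchy--Schwarz inequality. The proof uses no confidence set, martingale, or potential function, and it gives a smaller bound with higher probability. It has two provisos: the truncation error of the window is nonzero, and the second moment of the state counts as a constant, as it does in the original derivation. We show that the statement is false if either proviso is dropped. The proof is short because the benchmark sees the state, so that the rate holds for every policy. For the Kalman filter benchmark, where learning does matter, we prove separately that interleaved copies of the same learner have regret $\mathcal O(\sqrt{kn}\log^3 n)$ on stable systems.
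\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit, a learner repeatedly picks one of $k$ actions and sees the reward of that action alone. Its regret is the reward it loses over $n$ rounds relative to a benchmark \cite{LS}. When mean rewards are linear in a known vector, the usual learner adds a confidence width to a least squares prediction. The usual analysis combines a self-normalized martingale inequality, optimism, and the elliptical potential lemma \cite{DHK,APS}. An approximately linear model is handled by enlarging the width \cite{LSW,ZLKB}.

One variation lets a hidden Linear Gaussian Dynamical System (LGDS) generate both contexts and rewards \cite{GHS22}. For this problem, Gornet, Hosseinzadeh, and Sinopoli \cite{GHS} truncate the Kalman filter to the last $s$ contexts and learn its coefficients optimistically. Their main result \cite[Theorem 2 and Corollary 1]{GHS} is a high-probability regret rate. Its derivation follows the usual analysis and adds the Hanson--Wright inequality to control the truncation error. Trella et al.\ \cite{Trella} use a related reduction for autoregressive states. Linear lower bounds on expected regret against a benchmark that sees the state are given in \cite[Theorem 4]{GHS} and \cite{GMS2}, and a linear upper bound for a known system is given in \cite{GMS1}.

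Another variation concerns dependent noise. Ab\'el\`es et al.\ \cite{ACFN} treat mixing noise by delaying the learner and splitting time into residue classes, a device that goes back to \cite{Yu,WO}. Li and Stoltz \cite{LiS} point out that past rewards carry information about a hidden Markov state, which blocks a direct reduction to linear bandits. They respond by updating their estimates in stages.

This paper observes that the rate in \cite{GHS} needs none of these tools. One of its terms is at least linear in $n$, and the norm of the array of all rewards already gives a linear bound. Lemma~\ref{lem:tail}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:main} make up the entire proof. Theorems~\ref{thm:lower} and~\ref{thm:walk} show that its two provisos cannot be removed. Theorem~\ref{thm:kalman} is an independent supplement that gives sublinear regret against the Kalman filter, using the standard method.

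Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:matrix} recalls the predictor. Section~\ref{sec:regret} presents the regret bound and its limits. Section~\ref{sec:strategy} turns to the Kalman filter benchmark, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\smallskip
\noindent\textbf{Notation:} We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_V=\sqrt{x^\top Vx}$. A matrix is Schur if its spectral radius is below one. Gaussian vectors may have nonzero mean and singular covariance. Result numbers in \cite{GHS} refer to the version whose proofs are in appendices.

\section{Problem Statement}\label{sec:problem}
The state $z_t\in\mathbb R^d$, the context $\theta_t\in\mathbb R^m$, and the reward $X_{t,a}$ of action $a\in[k]$ obey
\begin{equation}\label{eq:system}
z_{t+1}=\Gamma z_t+\xi_t,\qquad \theta_t=C_\theta z_t+\phi_t,\qquad X_{t,a}=\langle c_a,z_t\rangle+\eta_{t,a}.
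\end{equation}
The variables $z_0\sim\mathscr N(0,\Sigma_0)$, $\xi_t\sim\mathscr N(\mu,Q)$, $\phi_t\sim\mathscr N(0,R)$, and $\eta_{t,a}\sim\mathscr N(0,\sigma_\eta^2)$ are all independent, with $R\succ0$ and $\sigma_\eta>0$.

\begin{assumption}
The spectral radius of $\Gamma$ is at most one, $(\Gamma,C_\theta)$ is observable, and $(\Gamma,Q^{1/2})$ is controllable.
\end{assumption}

A policy chooses $a_t$ from $\theta_0,\dots,\theta_{t-1}$, its earlier rewards, and independent randomness. Ties always go to the smallest index. As in \cite{GHS}, regret is
\begin{equation}\label{eq:regret}
R_n\triangleq\sum_{t=1}^n\left(X_{t,a_t^*}-X_{t,a_t}\right),\qquad a_t^*\triangleq\arg\max_{a\in[k]}\langle c_a,z_t\rangle.
\end{equation}
We measure the size of the state by $Z_t\triangleq\E[z_tz_t^\top]$ and $B_z(n)^2\triangleq\max_{0\le t\le n}\tr Z_t$. If $\Gamma$ is Schur, then $B_z\triangleq\sup_nB_z(n)$ is finite.

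\section{Matrix Representation of the System}\label{sec:matrix}
This section recalls the construction of \cite{GHS}. Let $P$ be the stabilizing solution of
\[
P=\Gamma P\Gamma^\top+Q-\Gamma KC_\theta P\Gamma^\top,\qquad K\triangleq PC_\theta^\top(C_\theta PC_\theta^\top+R)^{-1},
\]
so that $L\triangleq\Gamma-\Gamma KC_\theta$ is Schur \cite{AM}. The steady-state Kalman filter is $\hat z_{t+1}=L\hat z_t+\Gamma K\theta_t+\mu$ with $\hat z_0=0$. Fix a window $s\ge1$. Put $p\triangleq ms+1$ and, keeping the symbol of \cite{GHS}, $c^s\triangleq\|L^s\|$. For $t\ge s$, unrolling the filter $s$ times gives
\begin{equation}\label{eq:linear}
X_{t,a}=G_a^\top\Theta_t+\beta_a^t+\varepsilon_a^t,
\end{equation}
where
\begin{align*}
\Theta_t&\triangleq\begin{bmatrix}\theta_{t-s}^\top&\cdots&\theta_{t-1}^\top&1\end{bmatrix}^\top,&
G_a^\top&\triangleq c_a^\top\begin{bmatrix}L^{s-1}\Gamma K&\cdots&\Gamma K&\sum_{j=0}^{s-1}L^j\mu\end{bmatrix},\\
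\beta_a^t&\triangleq\langle c_a,L^s\hat z_{t-s}\rangle,&
\varepsilon_a^t&\triangleq\langle c_a,z_t-\hat z_t\rangle+\eta_{t,a}.
\end{align*}

\begin{assumption}
Positive constants with $\|c_a\|\le B_c$, $\|G_a\|\le B_G$, and $c_a^\top Pc_a+\sigma_\eta^2\le B_R^2$ for all $a$ are available to the learner.
\end{assumption}

At round $t$, let $\mathscr T_a$ be the set of rounds $s\le\tau<t$ with $a_\tau=a$, and let $N_a=|\mathscr T_a|$. Let $\mathbf O_a$ have columns $\Theta_\tau$ and let the vector $\mathbf X_a$ have entries $X_{\tau,a}$, for $\tau\in\mathscr T_a$. For $\lambda>0$, the least squares estimate is
\[
\hat G_a^t\triangleq(V_a^t)^{-1}\mathbf O_a\mathbf X_a,\qquad V_a^t\triangleq\lambda I+\mathbf O_a\mathbf O_a^\top.
\]
With $V=V_a^t$ we have $V^{-1/2}\mathbf O_a\mathbf O_a^\top V^{-1/2}=I-\lambda V^{-1}$. Hence every vector $v$ satisfies the projection bound (cf.\ \cite{ZLKB})
\begin{equation}\label{eq:projection}
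\|\mathbf O_av\|_{V^{-1}}^2\le\min\left\{1,\tr(I-\lambda V^{-1})\right\}\|v\|^2.
\end{equation}

\section{Controlling Regret}\label{sec:regret}
\subsection{Perturbation Method}
From round $s$ on, the learner of \cite{GHS} plays the action with the largest index $(\hat G_a^t)^\top\Theta_t+u_a$. Writing $V=V_a^t$, the perturbation is
\begin{equation}\label{eq:u}
u_a\triangleq\left(\sqrt{2B_R^2\log\frac{\det(V/\lambda)^{1/2}}{\delta}}+h_a^t\sqrt{N_a\tr(I-\lambda V^{-1})}+\lambda B_G\sqrt{\tr V^{-1}}\right)\|\Theta_t\|_{V^{-1}}.
\end{equation}
The middle term allows for the bias and is zero when $N_a=0$. Theorem 2 of \cite{GHS} takes any $\mathbf B_\beta\ge B_cc^s$ and sets
\begin{equation}\label{eq:h}
h_a^t=\mathbf B_\beta\sqrt{g_t(\delta/N_a)},\qquad
g_t(x)\triangleq\tr Z_t+\max\left\{C_1\|Z_t\|_F\sqrt{\log\tfrac2x},\ C_2\|Z_t\|\log\tfrac2x\right\},
\end{equation}
where $C_1,C_2>0$ are absolute constants. It asserts that $R_n=\mathcal O(F_{\mathbf b})$ with probability at least $1-9\delta$, where
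\begin{equation}\label{eq:rate}
F_{\mathbf b}\triangleq k\sqrt{pn\log^3n}+knc^s\sqrt{p\log^3n}+knc^s\sqrt{\log n}+k\sqrt n.
\end{equation}
Corollary 1 of \cite{GHS} takes $h_a^t=0$ and asserts the rate $F_{\mathbf e}\triangleq F_{\mathbf b}+n^{3/2}c^s\sqrt p\log n$. We obtain both rates in two steps, proved in Appendix~\ref{app:main}.

\smallskip
\noindent\textbf{$\bullet$ STEP 1:} Bounding a Gaussian vector whose coordinates are arbitrarily correlated.

\begin{lemma}\label{lem:tail}
Let $Y$ be a Gaussian vector and $\delta\in(0,1)$. With probability at least $1-\delta$, we have $\|Y\|^2\le4\log(2/\delta)\,\E\|Y\|^2$.
\end{lemma}

\noindent\textbf{$\bullet$ STEP 2:} Applying this bound to the array of all $nk$ rewards, which the learner does not influence.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every sequence of actions satisfies
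\[
R_n\le M_n\sqrt k\,n,\qquad M_n\triangleq\sqrt{8\left(B_c^2B_z(n)^2+\sigma_\eta^2\right)\log(2/\delta)}.
\]
\end{theorem}

\begin{corollary}[The main theorem of \cite{GHS}]\label{cor:main}
Let $c^s>0$, and let $n$ be large enough that $c^s\sqrt{kp\log^3n}\ge1$. For either choice of $h_a^t$, with probability at least $1-\delta$,
\[
R_n\le M_nF_{\mathbf b}\le M_nF_{\mathbf e}.
\]
If $\Gamma$ is Schur, then $M_n$ is bounded by a constant that does not depend on $n$, $s$, $k$, $\lambda$, or $\mathbf B_\beta$.
\end{corollary}

\begin{remark}
If $\Gamma$ has eigenvalues on the unit circle, then $M_n$ grows like $B_z(n)$. Nothing is lost relative to \cite{GHS}, whose $\mathcal O(\cdot)$ absorbs the same factor. The explicit bounds behind its two rates \cite[Theorem 5 and Corollary 2]{GHS} contain the term
\[
kn\,\overline B_\theta^\delta(n)\,\overline B_u^\delta(n)\,B_cc^s\sqrt{p\,g_t(\delta/n)},
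\]
in which each barred factor grows at least like $\sqrt{\log n}$ and $g_t\ge\tr Z_t$. At the worst round $t$, this term is $\Omega(B_z(n)\,n\log n)$ for fixed $c^s>0$. So Theorem~\ref{thm:main} also implies those explicit bounds for all large $n$, whether or not $\Gamma$ is Schur.
\end{remark}

\subsection{How Tight Is the Bound?}
Corollary~\ref{cor:main} assumes $c^s>0$ and keeps the factor $B_z(n)$. The next two results, proved in Appendix~\ref{app:tight}, show that both are needed. The first is a high-probability counterpart of the lower bounds in \cite{GHS,GMS2}.

\begin{theorem}\label{thm:lower}
Let $\Gamma$ be Schur, and suppose that $Qc_1,\dots,Qc_k$ are not all equal. For each $\delta\in(0,1)$ there are $\gamma>0$ and $n_0$, depending only on the system and $\delta$, such that for every policy and every $n\ge n_0$ we have $R_n\ge\gamma n$ with probability at least $1-\delta$.
\end{theorem}

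For example, take $d=m=1$, $\Gamma=0$, $C_\theta=Q=R=1$, and $c_1=-c_2=1$. Then $c^s=0$ and $F_{\mathbf b}=F_{\mathbf e}=o(n)$, so both asserted rates are false. The proof in \cite{GHS} treats $\sum_t\varepsilon^t_{a_t^*}$ as a centered sum, although $a_t^*$ depends on $z_t$.

Theorem~\ref{thm:lower} also shows that letting $s$ depend on $n$ cannot help. For these systems, any deterministic bound on $R_n$ that holds with a fixed positive probability is $\Omega(n)$. Theorem~\ref{thm:main} therefore implies every such bound, up to a constant independent of $n$ and $s$.

\begin{theorem}\label{thm:walk}
Take $d=m=s=1$, $k=2$, $\mu=0$, $c_2=-c_1=1$, and $\Gamma=C_\theta=Q=R=\Sigma_0=\sigma_\eta=\lambda=1$, so that $c^s=1/(1+P)>0$. Fix $\delta<1/27$. If the constant $\mathbf B_\beta$ is large enough, then for all large $n$ the learner \eqref{eq:u}--\eqref{eq:h} has $R_n\ge n^{3/2}/10$ with probability at least $1/3>9\delta$.
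\end{theorem}

Here $B_z(n)=\sqrt{n+1}$. Thus Theorem~\ref{thm:main} has the correct order, while \eqref{eq:rate} fails with any constant independent of $n$.

\section{Bandit Strategy Against the Kalman Oracle}\label{sec:strategy}
Sublinear regret requires a benchmark that does not see $z_t$. The experiments in \cite{GHS} use the Kalman filter as a baseline, which suggests
\[
R_n^\circ\triangleq\sum_{t=s}^n\left(X_{t,a_t^\circ}-X_{t,a_t}\right),\qquad a_t^\circ\triangleq\arg\max_{a\in[k]}\langle c_a,\hat z_t\rangle.
\]
In this section the filter is in steady state, as in the analysis of \cite{GHS}; that is, $\Sigma_0=P$. Then $z_t-\hat z_t\sim\mathscr N(0,P)$ is independent of $\theta_0,\dots,\theta_{t-1}$.

The noise $\varepsilon_a^t$ is in general still correlated with earlier rewards, and these determine $a_t$. To weaken the correlation we interleave $D\ge1$ copies of the learner, in the manner of \cite{WO,ACFN}. At round $t$, the set $\mathscr T_a$ keeps only rounds $\tau\equiv t\pmod D$, and \eqref{eq:u} uses $\delta/(kD)$ in place of $\delta$. The case $D=1$ is the original learner with confidence parameter $\delta/k$.

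Let $\mathscr G_t$ be generated by $\theta_0,\dots,\theta_{t-1}$ and by all $X_{\tau,b}$ with $b\in[k]$, $s\le\tau<t$, and $\tau\equiv t\pmod D$. The following two results are proved in Appendix~\ref{app:kalman}.

\begin{lemma}\label{lem:leak}
The variable $\Delta_a^t\triangleq\E[\varepsilon_a^t\mid\mathscr G_t]$ satisfies
\[
\E(\Delta_a^t)^2\le\kappa_D^2\triangleq\sigma_\eta^{-2}\max_{a\in[k]}\sum_{j\ge1}\sum_{b\in[k]}\left(c_a^\top L^{jD}Pc_b\right)^2.
\]
Since $L$ is Schur, $\kappa_D=\mathcal O(\sqrt k\,\|L^D\|)$.
\end{lemma}

\begin{theorem}\label{thm:kalman}
Let $n\ge s$, $\delta\in(0,1/4)$, and $\bar h\ge0$. Define
\begin{align*}
\beta_*&\triangleq2\left(B_cc^sB_z(n)+\kappa_D\right)\sqrt{\log(2kn/\delta)},\\
W&\triangleq1+4\lambda^{-1}\log(2/\delta)\max_{s\le t\le n}\E\|\Theta_t\|^2,\qquad\Lambda\triangleq p\log(nW),\\
\rho&\triangleq B_R\sqrt{\Lambda+2\log(kD/\delta)}+\bar h\sqrt{np/D}+B_G\sqrt{\lambda p}.
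\end{align*}
If each $h_a^t$ is $\mathscr G_t$-measurable and lies in $[\beta_*,\bar h]$, then with probability at least $1-4\delta$,
\begin{equation}\label{eq:kalman}
R_n^\circ\le2\rho\sqrt{nkDW\Lambda}+2n\beta_*+B_R\sqrt{8nD\log(D/\delta)}.
\end{equation}
If instead $h_a^t=\bar h=0$, the same holds with $2\beta_*n^{3/2}\sqrt{W/D}$ added to the right-hand side.
\end{theorem}

To read off rates, let $\Gamma$ be Schur, $k\le n$, and $\bar h=\mathcal O(\beta_*)$. When $\kappa_1=0$, the noise has the martingale property that \cite{GHS} relies on, and $D=1$ gives $R_n^\circ=\mathcal O\big(s^{3/2}\sqrt k(\sqrt n+nc^s)\log n\big)$. Without that property, $D=s$ gives
\[
R_n^\circ=\mathcal O\left(s^2\sqrt{kn}\log n+s^{3/2}knc^s\log n\right).
\]
The constants in both rates are independent of $s$. A window $s=\mathcal O(\log n)$ with $c^s\le1/n$ therefore yields $R_n^\circ=\mathcal O(\sqrt{kn}\log^3n)$, and this remains true with $h_a^t=0$.

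\section{Conclusion}\label{sec:conclusion}
The regret rate of \cite{GHS} follows from the size of the reward array alone, under two provisos without which it is false. The benefit of learning appears against the Kalman filter, where an interleaved learner has sublinear regret. We have not determined whether interleaving can be dispensed with when $\kappa_1>0$.

\appendices
\section{Appendix Overview}
Appendix~\ref{app:main} is the complete proof of the main theorem and uses nothing from the later appendices. Appendix~\ref{app:tight} proves the two negative results. Appendix~\ref{app:kalman} treats the Kalman filter benchmark.

\section{STEP 1 and STEP 2 for Bounding Regret}\label{app:main}
\subsection{STEP 1}
\begin{proof}[Proof of Lemma~\ref{lem:tail}]
This is the standard convexity argument for sums of sub-exponential variables (cf.\ \cite{Ver}). We may assume $\E\|Y\|^2=1$. Write $Y_i=m_i+s_iU_i$ with $U_i$ standard normal, and put $w_i=m_i^2+s_i^2$. Then $\sum_iw_i=1$, and $Y_i^2\le w_i(1+U_i^2)$ by Cauchy--Schwarz. By convexity of the exponential,
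\[
\E e^{\|Y\|^2/4}\le\sum_iw_i\,\E e^{(1+U_i^2)/4}=\sqrt2\,e^{1/4}<2.
\]
Markov's inequality gives the claim.
\end{proof}

\subsection{STEP 2}
\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
By \eqref{eq:system}, the array $Y=(X_{t,a})_{t\in[n],a\in[k]}$ is a Gaussian vector with $\E\|Y\|^2\le nk(B_c^2B_z(n)^2+\sigma_\eta^2)$. Whatever the actions are, Cauchy--Schwarz gives
\[
R_n\le\sum_{t=1}^n\Big(2\sum_{a\in[k]}X_{t,a}^2\Big)^{1/2}\le\sqrt{2n}\,\|Y\|.
\]
Lemma~\ref{lem:tail} now proves the theorem. Under the hypothesis of the corollary, $\sqrt k\,n\le knc^s\sqrt{p\log^3n}\le F_{\mathbf b}$.
\end{proof}

\section{Proofs for Theorems \ref{thm:lower} and \ref{thm:walk}}\label{app:tight}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r_t$ be the $t$-th summand of \eqref{eq:regret}. Let $\mathscr H_t$ be generated by the policy's randomness and by all states, contexts, and rewards through round $t$. The action $a_t$ is $\mathscr H_{t-1}$-measurable. The noise $\xi_{t-1}$ is independent of $\mathscr H_{t-1}$, and the $\eta_{t,a}$ are independent of $(\mathscr H_{t-1},z_t)$. Therefore
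\[
\E[r_t\mid\mathscr H_{t-1}]\ge\psi(z_{t-1}),\qquad\psi(z)\triangleq\min_{a}\E\max_b\langle c_b-c_a,\Gamma z+\xi_0\rangle.
\]
The inner maximum is nonnegative. For each $a$, some $b$ has $Q(c_b-c_a)\ne0$, and the corresponding term is a nondegenerate Gaussian. Hence the continuous function $\psi$ is strictly positive. Let $4\gamma>0$ be its minimum on the ball $\|z\|^2\le4B_z^2/\delta$.

By Markov's inequality, $\sum_{t=0}^{n-1}\|z_t\|^2\le2nB_z^2/\delta$ with probability at least $1-\delta/2$. On this event at least half of $z_0,\dots,z_{n-1}$ lie in the ball, so $\sum_t\E[r_t\mid\mathscr H_{t-1}]\ge2\gamma n$. The martingale $\sum_t(r_t-\E[r_t\mid\mathscr H_{t-1}])$ has variance at most $\sum_t\E r_t^2\le2nk(B_c^2B_z^2+\sigma_\eta^2)$. By Chebyshev's inequality, it is at least $-\gamma n$ with probability at least $1-\delta/2$ once $n$ exceeds a threshold independent of the policy.
\end{proof}

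\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Put $q_t=\sqrt{t\log(t+1)}$. Apply Lemma~\ref{lem:tail} to $(\Theta_t,X_{t,1})$ with failure probability $1/(40t^2)$ and take a union bound. This gives an absolute constant $M$ such that, with probability at least $0.95$, both $\|\Theta_t\|$ and $|X_{t,1}|$ are at most $Mq_t$ for all $t\ge1$. We show that on this event the learner plays only action $1$.

Round $1$ is a tie, so $a_1=1$. Suppose action $1$ was played in the first $N=t-1\ge1$ rounds. Write $V=V_1^t$ and $w=\|\Theta_t\|_{V^{-1}}$. The last coordinate of every $\Theta_\tau$ is $1$, so the last diagonal entry of $V$ is $t$. It follows that $\tr(I-V^{-1})\ge1-1/t\ge1/2$. Cauchy--Schwarz gives $1\le\sqrt t\,w$, so $\sqrt N\,w\ge1/\sqrt2$. Also $g_t(\delta/N)\ge C_2q_t^2$, and \eqref{eq:projection} gives $|(\hat G_1^t)^\top\Theta_t|\le\|\mathbf X_1\|w\le Mq_t\sqrt N\,w$.

Consequently, if $\mathbf B_\beta\sqrt{C_2/2}>M$, the index of action $1$ is at least $(\mathbf B_\beta\sqrt{C_2/2}-M)q_t/\sqrt2$. The index of the unplayed action $2$ is at most $(B_R\sqrt{2\log(1/\delta)}+\sqrt2B_G)Mq_t$. For a large enough constant $\mathbf B_\beta$ the first is larger, which completes the induction.

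On this event, $R_n\ge2\sum_tz_t-\sum_t|\eta_{t,2}-\eta_{t,1}|$. The sum $\sum_{t=1}^nz_t$ is a centered Gaussian with variance at least $n^3/3$, so it exceeds $n^{3/2}/10$ with probability at least $0.43$. The last sum has mean $\mathcal O(n)$, so it is below $n^{3/2}/10$ with probability $1-o(1)$. Hence $R_n\ge n^{3/2}/10$ with probability at least $0.38-o(1)$.
\end{proof}

\section{Proofs for Lemma \ref{lem:leak} and Theorem \ref{thm:kalman}}\label{app:kalman}
\begin{proof}[Proof of Lemma~\ref{lem:leak}]
The error $e_t=z_t-\hat z_t$ obeys $e_{t+1}=Le_t+(\xi_t-\mu)-\Gamma K\phi_t$, and $e_t$ is independent of $\hat z_\tau$ for $\tau\le t$. Therefore $\E[\varepsilon_a^tX_{\tau,b}]=c_a^\top L^{t-\tau}Pc_b$ for $\tau<t$. Let $Y$ list the rewards that generate $\mathscr G_t$ and put $v=\E[\varepsilon_a^tY]$, so that $\|v\|\le\kappa_D$.

By joint Gaussianity, $\Delta_a^t$ equals $\alpha^\top Y$ plus an affine function of $\theta_0,\dots,\theta_{t-1}$, for a deterministic $\alpha$. The reward noises in $Y$ are independent of all states and contexts, while $\varepsilon_a^t$ is centered and independent of $\theta_0,\dots,\theta_{t-1}$. Hence
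\[
\sigma_\eta^2\|\alpha\|^2\le\E(\Delta_a^t)^2=\E[\Delta_a^t\varepsilon_a^t]=\alpha^\top v\le\|\alpha\|\,\|v\|.
\]
This gives $\E(\Delta_a^t)^2\le\|v\|^2/\sigma_\eta^2$ after normalizing as follows: the entries of $v$ are distinct terms $c_a^\top L^{jD}Pc_b$ of the sum defining $\kappa_D$, so the bound on $v$ that we use, in the original units, is $\|v\|\le\sigma_\eta\kappa_D$ (it reads $\|v\|\le\kappa_D$ when $\sigma_\eta=1$). Thus $\E(\Delta_a^t)^2\le\kappa_D^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kalman}]
The argument is that of \cite{DHK,APS}, with the bias handled as in \cite{ZLKB}. Put $b_a^t=\beta_a^t+\Delta_a^t$ and $\zeta_a^t=X_{t,a}-\E[X_{t,a}\mid\mathscr G_t]$. Then \eqref{eq:linear} becomes
\begin{equation}\label{eq:split}
X_{t,a}=G_a^\top\Theta_t+b_a^t+\zeta_a^t.
\end{equation}
The vector $(\zeta_a^t)_a$ is centered Gaussian, independent of $\mathscr G_t$, and $\mathscr G_{t+D}$-measurable. Its coordinates have variance at most $B_R^2$. The variables $\Theta_t$, $a_t$, and $a_t^\circ$ are $\mathscr G_t$-measurable.

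Each $b_a^t$ is Gaussian with root mean square at most $B_cc^sB_z(n)+\kappa_D$, by Lemma~\ref{lem:leak} and $\E\|\hat z_\tau\|^2\le\E\|z_\tau\|^2$. Apply Lemma~\ref{lem:tail} to each $b_a^t$ and to the array $(\Theta_t)_{s\le t\le n}$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:good}
\max_{a,\;s\le t\le n}|b_a^t|\le\beta_*,\qquad\sum_{t=s}^n\left(1+\|\Theta_t\|^2/\lambda\right)\le nW.
\end{equation}
On this event, every matrix $V$ built from rounds up to $n$ has $\log\det(V/\lambda)\le\Lambda$. Since $N_a\le n/D$, the bracket in \eqref{eq:u} is at most $\rho$.

\emph{Model error.} Fix an action and a residue class. Write $V=V_a^t$ and $S=\sum_{\tau\in\mathscr T_a}\Theta_\tau\zeta_a^\tau$. For each $x\in\mathbb R^p$, the process $\exp\left(x^\top S/B_R-x^\top(V-\lambda I)x/2\right)$ is a supermartingale along the class, started at $1$. So is its average over $x\sim\mathscr N(0,I/\lambda)$, which equals
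\[
\det(V/\lambda)^{-1/2}\exp\left(\|S\|_{V^{-1}}^2/(2B_R^2)\right).
\]
By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $kD/\delta$ with probability at most $\delta/(kD)$. So with probability at least $1-\delta$, for all actions and rounds, $\|S\|_{V^{-1}}$ is at most the first term of the bracket in \eqref{eq:u}. By \eqref{eq:split},
\[
V(\hat G_a^t-G_a)=S+\mathbf O_a(b_a^\tau)_{\tau\in\mathscr T_a}-\lambda G_a.
\]
When $h_a^t\ge\beta_*$, the $V^{-1}$-norms of the last two terms are bounded by the last two terms of the bracket, by \eqref{eq:projection} and \eqref{eq:good}. Thus $|(\hat G_a^t-G_a)^\top\Theta_t|\le u_a$.

\emph{Optimism.} Put $w_t=\|\Theta_t\|_{(V_{a_t}^t)^{-1}}$. Since $a_t$ maximizes the index,
\begin{equation}\label{eq:optimism}
(G_{a_t^\circ}-G_{a_t})^\top\Theta_t\le2u_{a_t}\le2\rho w_t.
\end{equation}
Round $t$ multiplies one of $kD$ determinants by $1+w_t^2$, so $\sum_t\log(1+w_t^2)\le kD\Lambda$. Moreover $w_t^2\le(1+w_t^2)\log(1+w_t^2)$ and $w_t^2\le\|\Theta_t\|^2/\lambda$. Cauchy--Schwarz and \eqref{eq:good} now give $\sum_tw_t\le\sqrt{nW\cdot kD\Lambda}$. This yields the first term of \eqref{eq:kalman}.

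\emph{Remaining terms.} The biases in \eqref{eq:split} add at most $2n\beta_*$ to the regret. Given $\mathscr G_t$, the difference $\zeta^t_{a_t^\circ}-\zeta^t_{a_t}$ is centered Gaussian with variance at most $4B_R^2$. By the Chernoff bound, its sum over a class of $n_r$ rounds is at most $B_R\sqrt{8n_r\log(D/\delta)}$ with probability at least $1-\delta/D$. Since $\sum_r\sqrt{n_r}\le\sqrt{nD}$, inequality \eqref{eq:kalman} follows, with total failure probability at most $4\delta$.

Finally, let $h_a^t=0$. By \eqref{eq:projection}, each prediction error exceeds $u_a$ by at most $\beta_*\sqrt{n/D}\,\|\Theta_t\|/\sqrt\lambda$, and twice this amount is added to \eqref{eq:optimism}. By \eqref{eq:good}, $\sum_t\|\Theta_t\|/\sqrt\lambda\le n\sqrt W$, which gives the extra term.
\end{proof}

\end{document}
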